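# Identifying and Estimating Spillover Effects under Non-compliance in Groups of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies randomized saturation experiments in which outcomes spill over within groups and subjects choose whether to take up treatment. In a random coefficients model with one-sided non-compliance, DiTraglia et al. (2023) identify average direct and indirect effects given the unobserved share of compliers in each group. Their inference requires group size $n$ to grow faster than $G\log G$, where $G$ is the number of groups. We identify the same effects from observed data alone, at every group size, and allow two-sided non-compliance. For linear and polynomial models with enough saturations, we obtain $\sqrt G$-inference with no relation between $n$ and $G$ whenever non-compliance is one-sided and some interior saturation is at least one half. In all other cases $\log G/n\to0$ suffices. Minimax lower bounds show that, when groups grow and compliers may be scarce, neither the threshold of one half nor the logarithmic condition can be improved.

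## 1 Introduction

A randomized saturation experiment draws a probability of being offered treatment for each group, and then makes individual offers with that probability. Because both a person's own offer and those of her peers vary at random, the design can separate direct effects from spillovers. Non-compliance makes this harder. The same saturation produces more take-up in a group with many compliers, and such groups may also experience unusually strong or weak spillovers.

DiTraglia, García-Jimeno, O'Keeffe-O'Donovan and Sánchez-Becerra (2023), henceforth DGOS, solve this problem by building instruments that condition on the share of compliers among a person's neighbors. Their identification results, Theorems 2 and 3, treat this share as known. Since it is not, they substitute an estimate, and their limit distribution requires $G\log G/\underline n\to0$, where $\underline n$ is the smallest group size. Groups must therefore be much larger than they are numerous. Even the experiment they analyze, that of Crépon et al. (2013), has more cities than workers per city.

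In this paper we remove the need to know or consistently estimate the share of compliers. We keep the outcome model of DGOS, their Bernoulli offers, and their assumption that take-up depends only on one's own offer. We obtain three results.

First, every effect that DGOS identify given the share of compliers is identified without it, for any basis functions and any group size (Theorem 1). The result covers two-sided non-compliance, which DGOS leave for future work. Its rank condition is necessary as well as sufficient.

Second, we provide inference (Theorems 2 and 3). Suppose that potential outcomes are polynomials with $K$ coefficients and that the design has at least $K$ saturations strictly between zero and one. If non-compliance is one-sided and one of these saturations is at least $1/2$, a just-identified IV estimator is $\sqrt G$-asymptotically normal whether groups are small, large, or a mixture of the two. Without these last two conditions, $\log G/\underline n\to0$ is enough. Whenever groups grow, the estimator is asymptotically equivalent to one that uses the true share of compliers. We also weaken the DGOS growth condition for general smooth bases.

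Third, we show that the conditions for polynomial models are sharp (Theorem 4 and Corollary 1). With $J$ interior saturations, the minimax mean squared error in the favorable cases is of order $\min\{1,n^{\lfloor (K-1)/J\rfloor}/G\}$. In the other cases, if compliers may be scarce, no estimator attains the $\sqrt G$ rate for growing groups of size $O(\log G)$.

The key observation is that an instrument need not estimate a group's composition accurately. It only has to satisfy a moment condition for every possible composition, and random offers provide enough freedom to arrange this. The main work lies in keeping the variance bounded as group size varies.

Our paper is closest to DGOS. Kang and Imbens (2016) and Imai et al. (2021) identify effects that are defined relative to the saturations in the experiment. Vazquez-Bare (2023) treats pairs, and larger groups when mean outcomes do not depend on peers' compliance types. Nibbering and Oosterveen (2025) bound, and in one case point identify, local effects with several peers, using one-sided non-compliance for their multi-peer spillover results. The last three papers allow spillovers in take-up, which we do not.

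Several of our tools come from elsewhere. Lemma 1 multiplies the weights of Abadie (2003) across neighbors, and related product weights appear in work on factorial experiments (Blackwell and Pashley, 2023; Picchetti, 2026). Cortez et al. (2022) interpolate across treatment probabilities under full compliance. Moment conditions that hold for every value of a latent variable are the subject of Bonhomme (2012), while Bonhomme et al. (2024) and Beyhum et al. (2026) obtain high-order and exponentially small biases in panel models. Alternating weights that are bounded precisely when half the data are revealed go back to Good and Toulmin (1956), and Polyanskiy et al. (2017) prove a phase transition at one half for lossy population recovery. Our threshold has the same origin. The additional difficulty here is that the offers which reveal compliance also move the regressor.

Section 2 sets out the model. Section 3 treats identification, Section 4 estimation and inference, and Section 5 optimality. Section 6 concludes, and proofs are collected in the appendix.

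## 2 Notation and Assumptions

We observe a random sample of $G$ groups. Group $g$ has saturation $S_g$ and $N_g\ge2$ members, labeled in random order. Person $(i,g)$ has offer $Z_{ig}$, take-up $D_{ig}$ and outcome $Y_{ig}$. The other members of her group are her *neighbors*, and $\bar D_{ig}$ is their take-up rate.

**Assumption 1 (Design).** $S_g$ has a known distribution with finite support $\mathcal S\subset[0,1]$. The set of interior saturations $\mathcal S^\circ=\mathcal S\cap(0,1)$ has $J\ge1$ elements. Given $(S_g,N_g)$, offers are iid Bernoulli$(S_g)$.

**Assumption 2 (Random Coefficients).** For a known, bounded $K$-vector of functions $\mathbf f$ with $K\ge2$, potential outcomes are $Y_{ig}(d,\bar d)=\mathbf f(\bar d)'\mathbf b^d_{ig}$, and $Y_{ig}=Y_{ig}(D_{ig},\bar D_{ig})$.

**Assumption 3 (Individual Response and Monotonicity).** $D_{ig}=D_{ig}(Z_{ig})$ and $D_{ig}(1)\ge D_{ig}(0)$.

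Each person is thus an always-taker, a complier or a never-taker. Non-compliance is *one-sided* if there are no always-takers. Let $\mathbf B_{ig}$ stack $\mathbf b^0_{ig}$ and $\mathbf b^1_{ig}$. Let $L_g$ collect $N_g$ and the types and coefficients of all members. Dependence among the components of $L_g$ is unrestricted.

**Assumption 4 (Exclusion).** $S_g$ is independent of $L_g$. Given $(S_g,N_g)$, so is the vector of offers.

These are the assumptions of DGOS, with monotonicity in place of one-sided non-compliance. Their rank condition implies $J\ge1$.

Let $\rho_g=N_g/\mathbb E[N_g]$, so that weighting by $\rho_g$ averages over individuals, and suppose that $\mathbb E[\rho_g\|\mathbf B_{ig}\|]<\infty$. For each row of the following table, $R_{ig}=\sum_{z=0}^1 e_z\mathbf 1\{D_{ig}(z)=d\}$ is the indicator of the population named.

| Population | $d$ | $(e_0,e_1)$ |
|---|---|---|
| Compliers | 0 | $(1,-1)$ |
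| Compliers | 1 | $(-1,1)$ |
| Never-takers | 0 | $(0,1)$ |
| Always-takers | 1 | $(1,0)$ |
| Compliers and never-takers | 0 | $(1,0)$ |
| Compliers and always-takers | 1 | $(0,1)$ |

For a row with $p=\mathbb E[\rho_gR_{ig}]>0$, the target is
$$\boldsymbol\vartheta=\mathbb E[\rho_gR_{ig}\mathbf b^d_{ig}]/p .$$
The average indirect effect of moving neighbors' take-up from $\bar d$ to $\bar d+\Delta$ is $[\mathbf f(\bar d+\Delta)-\mathbf f(\bar d)]'\boldsymbol\vartheta$. The first two rows together give the direct effect for compliers. Under one-sided non-compliance the fifth row is the whole population, so the table covers all the effects in Theorem 3 of DGOS.

When discussing one person we drop the subscripts. She has $m=N-1$ neighbors, of whom $a$ are always-takers and $k$ are compliers. Write $\bar a=a/m$ and $\bar c=k/m$. If $T$ is the number of her complier neighbors who receive an offer, then
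$$\bar D=(a+T)/m,\qquad T\mid (L,S,Z)\sim\text{Binomial}(k,S).$$
Her own pair $(S,Z)$ is independent of $L$. We write $(x)_l=x(x-1)\cdots(x-l+1)$.

## 3 Identification

### 3.1 Exact Instruments

Take random $K$-vectors $\mathbf h^0,\mathbf h^1$ and define
$$\boldsymbol{\mathcal Z}=e_Z\mathbf 1\{D=d\}\,\mathbf h^Z,\qquad \mathbf M_z=\mathbb E[\mathbf 1\{Z=z\}\,\mathbf h^z\,\mathbf f(\bar D)'\mid L].$$
Since $D(z)$ and $\mathbf b^d$ are functions of $L$,
$$\mathbb E[\boldsymbol{\mathcal Z}\mathbf f(\bar D)'\mid L]=\sum_z e_z\mathbf 1\{D(z)=d\}\mathbf M_z,\qquad \mathbb E[\boldsymbol{\mathcal Z}Y\mid L]=\mathbb E[\boldsymbol{\mathcal Z}\mathbf f(\bar D)'\mid L]\,\mathbf b^d. \tag{1}$$
Call $\mathbf h$ *exact* if $\mathbf M_0=\mathbf M_1=\mathbf I$. In that case (1) gives
$$\boldsymbol\vartheta=\mathbb E[\rho\,\boldsymbol{\mathcal Z}\mathbf f(\bar D)']^{-1}\,\mathbb E[\rho\,\boldsymbol{\mathcal Z}Y]. \tag{2}$$
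If group sizes are unbounded, the expectations in (2) are taken first given $N$.

The design determines the matrices
$$\mathbf Q_z(a,k,m)=\mathbb E[\mathbf 1\{Z=z,S\in\mathcal S^\circ\}\,\mathbf f(\bar D)\mathbf f(\bar D)'\mid L].$$
When they are invertible, the *oracle instrument*
$$\mathbf h^z_{\rm or}=\mathbf 1\{S\in\mathcal S^\circ\}\,\mathbf Q_z(a,k,m)^{-1}\mathbf f(\bar D)$$
is exact. With $a=0$ this is the DGOS instrument, applied to groups with interior saturations. It is infeasible because $(a,k)$ is unobserved.

### 3.2 Doing without the Share of Compliers

For an interior saturation and each neighbor $j$, let
$$\kappa^A_j=\frac{D_j(1-Z_j)}{1-S},\qquad \kappa^N_j=\frac{Z_j(1-D_j)}{S},\qquad \kappa^C_j=1-\kappa^A_j-\kappa^N_j .$$
Let $W_{a'k'}$ be the coefficient of $x^{a'}y^{k'}$ in $\prod_j(\kappa^N_j+x\kappa^A_j+y\kappa^C_j)$.

**Lemma 1.** *Under Assumptions 1, 3 and 4, on the event $S\in\mathcal S^\circ$,*
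$$\mathbb E[W_{a'k'}\mid L,S,Z,\bar D]=\mathbf 1\{(a,k)=(a',k')\}.$$

Because the lemma conditions on the regressor $\bar D$, the observable weights $W_{a'k'}$ can replace the unknown composition inside a moment condition. With $+$ denoting the Moore–Penrose inverse, set
$$\mathbf h^z=\mathbf 1\{S\in\mathcal S^\circ\}\sum_{a'+k'\le m}W_{a'k'}\,\mathbf Q_z(a',k',m)^+\,\mathbf f(\bar D). \tag{3}$$
Let $V$ be the span of $\{\mathbf f((a+t)/m):t=0,\dots,k\}$.

**Theorem 1.** *Suppose that Assumptions 1–4 hold, and let $\boldsymbol\ell\in\mathbb R^K$.*

*(i) If $V=\mathbb R^K$ almost surely, the feasible instrument (3) is exact, so (2) identifies $\boldsymbol\vartheta$.*

*(ii) More generally, $\boldsymbol\ell'\boldsymbol\vartheta$ is identified if $\boldsymbol\ell\in V$ almost surely on $\{R=1\}$.*

*(iii) If the condition in (ii) fails, every real value of $\boldsymbol\ell'\boldsymbol\vartheta$ is compatible with the data, even if all compliance types are observed.*

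The DGOS rank condition implies $V=\mathbb R^K$, so part (i) removes knowledge of the share of compliers from the hypotheses of their Theorem 3. Parts (ii) and (iii) show that this knowledge has no identifying power for $\boldsymbol\vartheta$. In the linear model, $V=\mathbb R^2$ says only that each person has a complier among her neighbors. Bernoulli offers are essential here: Appendix C shows that identification can fail when the number of offers is fixed.

### 3.3 The Linear Model in Practice

Instrument (3) may be very noisy in large groups, but it is not the only exact instrument. Suppose that non-compliance is one-sided, $Y(0,\bar d)=\alpha+\gamma\bar d$ and $k\ge1$. Then $T$ is the observed number of treated neighbors. Define
$$w_s(T)=m\int_0^1(1-u/s)^T\,du=\frac{ms}{T+1}\Big[1-\big(1-1/s\big)^{T+1}\Big].$$
At saturation $s$ and given $L$, the variables $(1-u/s)^T$ and $T(1-u/s)^T$ have means $(1-u)^k$ and $k(s-u)(1-u)^{k-1}$. Integrating over $u$,
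$$\mathbb E[w_s(T)Y\mid L,Z=0,S=s]=\gamma s+\frac{m\alpha-\gamma}{k+1}.$$
The unknown $k$ appears only in a term that does not vary with $s$. Any two interior saturations therefore give
$$\mathbb E[\rho\gamma]=\frac{\mathbb E[\rho\,w_{s_2}(T)Y\mid Z=0,S=s_2]-\mathbb E[\rho\,w_{s_1}(T)Y\mid Z=0,S=s_1]}{s_2-s_1}.$$
If $s\ge1/2$ then $0\le w_s(T)\le2ms/(T+1)$, and the second moment of $w_s(T)$ is at most $8/\bar c^2$ at every group size. If $s<1/2$ it grows exponentially in $k$. The next section shows that only one of the saturations needs to reach one half.

## 4 Estimation and Inference

### 4.1 Instruments with Controlled Variance

**Assumption 5 (Polynomial Basis).** $\mathbf f(x)=(1,x,\dots,x^{K-1})'$, and $k\ge\max\{K-1,\underline c\,m\}$ almost surely for a known $\underline c\in(0,1)$.

The bound $k\ge K-1$ is the rank condition of Theorem 1. DGOS likewise bound the share of compliers away from zero for estimation. Let
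$$r=\lfloor(K-1)/J\rfloor,$$
so that $r=0$ exactly when $J\ge K$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that do not depend on $G$, on group size or on group composition.

**Condition F (Favorable Design).** For some $s^*\in\mathcal S^\circ$, either

(a) non-compliance is one-sided and $s^*>(1-\underline c)/(2-\underline c)$, or

(b) $4\underline c/(1-\underline c)\ge\max\{s^*/(1-s^*),\,(1-s^*)/s^*\}$.

Under one-sided non-compliance, part (a) holds for every $\underline c>0$ if $s^*\ge1/2$. Part (b) allows always-takers. With $s^*=1/2$ it requires $\underline c\ge1/5$.

For an interior saturation, let $\Phi(u,q,v)=\prod_j\phi_j$ be a product over neighbors, with factors as follows.

| $(Z_j,D_j)$ | $(1,1)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ |
|---|---|---|---|---|
| $\phi_j$ | $\dfrac qS$ | $\dfrac{1-u-q}{1-S}$ | $\dfrac{u+q}{S}$ | $\dfrac{e^{v/m}-q}{1-S}$ |

**Lemma 2.** *Under Assumptions 1, 3 and 4, let $s\in\mathcal S^\circ$, $u,q\in\mathbb R$, $v\in\mathbb C$ and $0\le l\le k$. Given $(L,Z)$ and $S=s$,*
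$$\mathbb E[\Phi\,(T)_l]=e^{v\bar a}(k)_l\,q^l(1-u)^{k-l},\qquad \mathbb E|\Phi|^2=\Gamma_A^{a}\,\Gamma_C^{k}\,\Gamma_N^{m-a-k},$$
*where*
$$\Gamma_A=|e^{v/m}|^2+\frac{|q-se^{v/m}|^2}{s(1-s)},\quad \Gamma_C=(1-u)^2+\frac{(q-s(1-u))^2}{s(1-s)},\quad \Gamma_N=1+\frac{(u+q-s)^2}{s(1-s)}.$$

Each argument of $\Phi$ has a separate role. Varying $q$ isolates the term of degree $l$. Integrating over $u$ removes the unknown $k$. Specifically, let $\mu_0$ be the unit mass at zero, and let $\mu_l(du)=m^lu^{l-1}du/(l-1)!$ for $l\ge1$. The beta integral gives
$$m^{-l}(k)_l\int_{[0,1]}(1-u)^{k-l}\mu_l(du)=1\qquad\text{for every }k\ge l. \tag{4}$$
Differentiating in $v$ handles the unknown $\bar a$. Let $\mathbf p_l(y)\in\mathbb R^K$ be the coefficient vector of the polynomial $x\mapsto\prod_{t=0}^{l-1}(x-y-t/m)$, so that $\mathbf f(\bar D)'\mathbf p_l(\bar a)=(T)_l/m^l$. Its entries are polynomials in $y$, and we define
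$$\boldsymbol\Phi_l(u,q)=\mathbf p_l(\partial_v)\,\Phi(u,q,v)\big|_{v=0}.$$

We split the integral (4) at $u_0=\underline c\,\sigma^2/2$, where $\sigma^2=\min_{s\in\mathcal S^\circ}s(1-s)$.

Below $u_0$ we use all interior saturations. Fix $\delta>0$ such that $2K\delta$ is smaller than every gap between points of $\mathcal S^\circ\cup\{1\}$. For $\iota=0,\dots,r$ let $S_\iota=S+\iota\delta/\sqrt m$. Holding $m$ fixed, set
$$\mathbf H_z=\sum_{\iota=0}^r\mathbb E[\mathbf 1\{Z=z,S\in\mathcal S^\circ\}\mathbf f(S_\iota)\mathbf f(S_\iota)'].$$
Let $w^z_{l\iota}$ be entry $l$ of $\mathbf H_z^{-1}\mathbf f(S_\iota)$, counting from zero, and define
$$\mathbf h^z_{\rm I}=\mathbf 1\{S\in\mathcal S^\circ\}\sum_{l=0}^{K-1}\sum_{\iota=0}^r w^z_{l\iota}\int_{[0,u_0]}(1-u)^{-l}\,\boldsymbol\Phi_l\big(u,(1-u)S_\iota\big)\,\mu_l(du).$$

Above $u_0$ we use only the saturation $s^*$. Put $\lambda=1-\underline c(1-s^*)$ when using F(a), and $\lambda=s^*$ otherwise. If Condition F fails, $s^*$ may be any interior saturation. Let $q_\iota(u)=s^*-\lambda u+\iota/m$ for $\iota=0,\dots,K-1$. Let $\omega_{l\iota}(u)$ be the coefficient of $q^l$ in the $\iota$th Lagrange polynomial for these nodes, and define
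$$\mathbf h^z_{\rm II}=\frac{\mathbf 1\{S=s^*\}}{\mathbb P(S=s^*,Z=z)}\sum_{l=0}^{K-1}\sum_{\iota=0}^{K-1}\int_{(u_0,1]}\omega_{l\iota}(u)\,\boldsymbol\Phi_l\big(u,q_\iota(u)\big)\,\mu_l(du).$$
Both vectors are computed from observed data by one-dimensional integration.

**Theorem 2.** *Under Assumptions 1–5 there is an $\eta>0$ such that the following hold at every group size.*

*(i) $\mathbf h_{\rm I}+\mathbf h_{\rm II}$ is exact. For $\mathbf h_{\rm I}$ alone, $\|\mathbf M_z-\mathbf I\|\lesssim e^{-\eta m}$.*

*(ii) $\mathbb E[\|\mathbf h^z_{\rm I}\|^2\mid L]\lesssim m^r$.*

*(iii) If $J\ge K$, then $\|\mathbf h^z_{\rm or}\|\lesssim1$ and $\mathbb E[\|\mathbf h^z_{\rm I}-\mathbf h^z_{\rm or}\|^2\mid L]\lesssim 1/m$.*

*(iv) Under Condition F, $\mathbb E[\|\mathbf h^z_{\rm II}\|^2\mid L]\lesssim e^{-\eta m}$.*

### 4.2 Large-Sample Theory

The sample analogue of (2) is
$$\widehat{\boldsymbol\vartheta}=\Big(\sum_{g,i}\boldsymbol{\mathcal Z}_{ig}\mathbf f(\bar D_{ig})'\Big)^{-1}\sum_{g,i}\boldsymbol{\mathcal Z}_{ig}Y_{ig}.$$
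Let $\widetilde{\boldsymbol\vartheta}$ be the same estimator built from $\mathbf h_{\rm or}$. We let the distribution of $L_g$ change with $G$, holding the design, $\mathbf f$ and $\underline c$ fixed, and we write $\underline n$ for a lower bound on $N_g$. Define
$$\boldsymbol\xi_g=\frac{\rho_g}{N_g}\sum_i\boldsymbol{\mathcal Z}_{ig}\big(Y_{ig}-\mathbf f(\bar D_{ig})'\boldsymbol\vartheta\big),\qquad \boldsymbol\Sigma_G=\text{Var}(\boldsymbol\xi_g)/p^2 .$$

**Theorem 3.** *Suppose that Assumptions 1–4 hold, $p$ is bounded away from zero, and $\mathbb E[\{\rho_g(1+\|\mathbf B_{ig}\|)\}^{2+\epsilon_0}]$ is bounded for some $\epsilon_0>0$. Suppose also that one of the following holds.*

*(a) Group sizes are bounded, $V=\mathbb R^K$ almost surely, and the instrument is (3).*

*(b) Assumption 5 and Condition F hold, $J\ge K$, and the instrument is $\mathbf h_{\rm I}+\mathbf h_{\rm II}$.*

*(c) Assumption 5 holds, $J\ge K$, $\underline n\ge\eta^{-1}\log G$, and the instrument is $\mathbf h_{\rm I}$.*

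*(d) Non-compliance is one-sided, $k\ge\underline c\,m$, and $\mathbf f$ has a Lipschitz derivative of order $\beta-1$ for some integer $\beta\ge1$. The eigenvalues of $\mathbf Q_z(0,k,m)$ are bounded away from zero over $\underline c\,m\le k\le m$ and large $m$. Moreover $G/(\underline n\log\underline n)^\beta\to0$, and the instrument is that of Appendix B.*

*Then $\boldsymbol\Sigma_G$ is bounded, and the IV variance estimator clustered by group satisfies $\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma_G\to_p\mathbf 0$. If $\boldsymbol\Sigma_G\to\boldsymbol\Sigma$, then*
$$\sqrt G(\widehat{\boldsymbol\vartheta}-\boldsymbol\vartheta)\to_d N(\mathbf 0,\boldsymbol\Sigma).$$
*In cases (b)–(d), if $\underline n\to\infty$, then $\sqrt G(\widehat{\boldsymbol\vartheta}-\widetilde{\boldsymbol\vartheta})\to_p\mathbf 0$.*

Case (b) imposes no relation between group size and $G$. Its design requirements are met by the linear model with the saturations of Crépon et al. (2013). Case (c) gives asymptotic normality under $\log G/\underline n\to0$, which is the condition DGOS use for consistency alone. Case (d) allows $G$ to be of the same order as $\underline n$ even when $\mathbf f$ is merely Lipschitz.

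Our instruments, including the oracle, discard groups with saturation zero or one. This may raise the asymptotic variance. The lower bounds below allow these groups to be used, so in polynomial models they cannot improve the rate.

## 5 Optimality and the Choice of Saturations

Fix a design and a polynomial basis. Consider all populations with $N_g=n\ge K$ that satisfy Assumptions 1–5 and $\mathbb E\|\mathbf B_{ig}\|^2\le1$. We call this the *two-sided model*. The *one-sided model* is the subset with no always-takers. In either model, let $\boldsymbol\vartheta^c$ be the mean of $\mathbf B_{ig}$ among compliers, and define
$$\mathcal R(G,n,\underline c)=\inf_{\widehat{\boldsymbol\vartheta}}\ \sup\ \mathbb E\|\widehat{\boldsymbol\vartheta}-\boldsymbol\vartheta^c\|^2 .$$
The infimum is over all estimators and the supremum is over the model.

**Theorem 4.**

*(i) In both models, $\mathcal R(G,n,\underline c)\gtrsim\min\{1,n^r/G\}$.*

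*(ii) If Condition F holds, or if $n\ge\eta^{-1}\log G$, then $\mathcal R(G,n,\underline c)\lesssim\min\{1,n^r/G\}$.*

*(iii) Suppose that the model is two-sided, or that every interior saturation is below $1/2$. For each $\nu\ge1$ there exist $\underline c,\eta'>0$ and $n_0$ such that*
$$\mathcal R(G,n,\underline c)\ge e^{\eta'n}/G\qquad\text{whenever } n_0\le n\le\nu\log G .$$

**Corollary 1.** *Let $n=n_G\to\infty$. Then $\mathcal R(G,n_G,\underline c)=O(1/G)$ for every $\underline c\in(0,1)$ if and only if $J\ge K$ and at least one of the following holds:*

*(i) the model is one-sided and some interior saturation is at least $1/2$;*

*(ii) $\log G/n_G\to0$.*

In an unfavorable design with $J\ge K$, groups of intermediate size are the hardest. Bounded groups and very large groups both permit the $\sqrt G$ rate, while groups of size proportional to $\log G$ can force a polynomially slower one. This is a worst-case statement, driven by populations whose spillovers oscillate with the number of compliers. Under one-sided non-compliance, an experimenter can rule out the problem by including a saturation in $[1/2,1)$.

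## 6 Conclusion

We have shown that Bernoulli saturation experiments identify average direct and indirect effects at every group size, under one- or two-sided non-compliance, without knowledge of the share of compliers. For polynomial models we have characterized the designs and growth rates that deliver the $\sqrt G$ rate for every positive lower bound on that share.

Some questions remain open. For a given $\underline c$, Condition F is sufficient, but we have not located the exact boundary. We do not claim that the growth condition for non-polynomial bases is sharp. Finally, all of our results require that take-up not respond to the offers made to others.

## Appendix A: Proofs

**Proof of Lemma 1.** Condition on $(L,S,Z)$ and on the offers made to complier neighbors. Together these determine $\bar D$. Each complier contributes the factor $y$. An always-taker contributes $x\kappa^A_j+y(1-\kappa^A_j)$, which has mean $x$. A never-taker contributes $\kappa^N_j+y(1-\kappa^N_j)$, which has mean one. The factors are conditionally independent, so the product has mean $x^ay^k$. Comparing coefficients gives the result. ∎

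**Proof of Theorem 1.** The matrix $\mathbf Q_z(a,k,m)$ is a combination of $\mathbf f((a+t)/m)\mathbf f((a+t)/m)'$ over $t=0,\dots,k$ with strictly positive weights. Its range is therefore $V$. By Lemma 1, instrument (3) has $\mathbf M_z=\mathbf Q_z^+\mathbf Q_z=\boldsymbol\Pi$, the orthogonal projection onto $V$. This proves (i).

For (ii), equation (1) gives $\mathbb E[\boldsymbol\ell'\boldsymbol{\mathcal Z}Y\mid L]=R\,\boldsymbol\ell'\boldsymbol\Pi\mathbf b^d=R\,\boldsymbol\ell'\mathbf b^d$. Since $\boldsymbol{\mathcal Z}$ is bounded for each $N$, we may average given $N$ and then over $N$ with weight $\rho$. This identifies $p\,\boldsymbol\ell'\boldsymbol\vartheta$. The share $p=\sum_ze_z\mathbb E[\rho\mathbf 1\{D=d\}\mid Z=z]$ is also identified.

For (iii), add $t(\mathbf I-\boldsymbol\Pi)\boldsymbol\ell$ to each person's $\mathbf b^d$, where $t\in\mathbb R$. The assumptions still hold, and no outcome changes because $\mathbf f(\bar D)\in V$. The value of $\boldsymbol\ell'\boldsymbol\vartheta$ moves by $t\,\mathbb E[\rho R\|(\mathbf I-\boldsymbol\Pi)\boldsymbol\ell\|^2]/p$, a nonzero multiple of $t$. ∎

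**Proof of Lemma 2.** The factors $\phi_j$ are conditionally independent. Each equals $x/s$ with probability $s$ and $(y-x)/(1-s)$ otherwise. Here $(x,y)$ is $(q,e^{v/m})$ for an always-taker, $(q,1-u)$ for a complier, and $(u+q,1)$ for a never-taker. Such a variable has mean $y$ and second absolute moment $|y|^2+|x-sy|^2/\{s(1-s)\}$. This gives the formula for $\mathbb E|\Phi|^2$.

For the first formula, non-compliers do not affect $T$ and contribute $e^{v\bar a}$. Compliers contribute
$$\sum_t\binom kt q^t(1-u-q)^{k-t}(t)_l=(k)_l\,q^l(1-u)^{k-l}. \qquad ∎$$

**Proof of Theorem 2.** Write $\|\cdot\|_2$ for the $L^2$ norm given $L$ and $S=s\in\mathcal S^\circ$. The entries of $\mathbf p_l$ have degree below $K$ and coefficients bounded uniformly in $m$, and $\Phi$ is entire in $v$. Cauchy's formula and Minkowski's inequality therefore give
$$\|\boldsymbol\Phi_l(u,q)\|_2\lesssim\sup_{|v|=1}\|\Phi(u,q,v)\|_2 . \tag{5}$$
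The same bound holds with both variables centered at their conditional means.

We next bound the weights $w^z_{l\iota}$. There are $J(r+1)\ge K$ distinct nodes $s_\iota=s+\iota\delta/\sqrt m$, all in $(0,1)$. The denominator of each Lagrange polynomial for these nodes has $r$ factors of order $m^{-1/2}$, and its other factors are bounded away from zero. Hence, for any $\mathbf x\in\mathbb R^K$,
$$\|\mathbf x\|^2\lesssim m^r\max_{s,\iota}|\mathbf f(s_\iota)'\mathbf x|^2\lesssim m^r\,\mathbf x'\mathbf H_z\mathbf x .$$
So $\mathbf H_z$ is invertible. Because every node has weight bounded away from zero in $\mathbf H_z$,
$$\|\mathbf H_z^{-1}\mathbf f(s_\iota)\|^2\lesssim\text{tr}(\mathbf H_z^{-1}\mathbf H_z\mathbf H_z^{-1})\lesssim m^r. \tag{6}$$

*Part (i).* For $0\le j,l\le K-1$, Lemma 2 gives
$$\mathbb E[\boldsymbol\Phi_l(u,q)\,\mathbf f(\bar D)'\mathbf p_j(\bar a)\mid L,S,Z]=\mathbf p_l(\bar a)\,m^{-j}(k)_j\,q^j(1-u)^{k-j}.$$
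By construction,
$$\sum_\iota\mathbb E[\mathbf 1\{Z=z,S\in\mathcal S^\circ\}w^z_{l\iota}S_\iota^j\mid L]=\mathbf 1\{l=j\}=\sum_\iota\omega_{l\iota}(u)q_\iota(u)^j .$$
Let $\tau_j=m^{-j}(k)_j\int_{(u_0,1]}(1-u)^{k-j}\mu_j(du)$. The last two displays and (4) show that $\mathbf M_z\mathbf p_j(\bar a)$ equals $(1-\tau_j)\mathbf p_j(\bar a)$ for $\mathbf h_{\rm I}$ and $\tau_j\mathbf p_j(\bar a)$ for $\mathbf h_{\rm II}$.

The vectors $\mathbf p_j(\bar a)$ form a triangular matrix with unit diagonal and bounded entries, so that matrix has a bounded inverse. Exactness of the sum follows. The bound for $\mathbf h_{\rm I}$ follows from $0\le\tau_j\le m^j(1-u_0)^{k-j}\lesssim e^{-\eta m}$.

*Part (ii).* Take $q=(1-u)s_\iota$, $u\le u_0$ and $|v|=1$. Since $|s_\iota-s|\lesssim m^{-1/2}$ and $|e^{v/m}-1|\le2/m$, Lemma 2 gives
$$\Gamma_C\le e^{-2u+O(1/m)},\qquad \Gamma_A,\Gamma_N\le1+2u^2/\sigma^2+O(1/m).$$
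By the choice of $u_0$,
$$\|\Phi\|_2^2\lesssim\exp(-2\underline c\,mu+2mu^2/\sigma^2)\le e^{-\underline c\,mu}.$$
Substituting $t=mu$ shows that
$$\int(1+mu)\,e^{-\underline c\,mu/2}\mu_l(du)\lesssim1. \tag{7}$$
Now combine (5)–(7) by Minkowski's inequality.

*Part (iii).* Here $r=0$, so $\mathbf H_z$ does not depend on $m$. Let column $l$ of $\boldsymbol\Lambda$ be the coefficient vector of $x\mapsto\{(x-\bar a)/\bar c\}^l$. Then $\boldsymbol\Lambda$ is bounded and invertible, and $\boldsymbol\Lambda'\mathbf f(\bar D)=\mathbf f(T/k)$. For interior $S$ it follows that
$$\mathbf h^z_{\rm or}=\boldsymbol\Lambda\mathbf H_{z,k}^{-1}\mathbf f(T/k),\qquad \mathbf H_{z,k}=\mathbb E[\mathbf 1\{Z=z,S\in\mathcal S^\circ\}\mathbf f(T/k)\mathbf f(T/k)'\mid L].$$
The matrix $\mathbf H_{z,k}$ depends on $L$ only through $k$ and is invertible for each $k\ge K-1$. Since $\|T/k-s\|_2\le k^{-1/2}$, it equals $\mathbf H_z+O(k^{-1/2})$, so its inverse is uniformly bounded. Thus $\mathbf h^z_{\rm or}$ is bounded and
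$$\|\mathbf h^z_{\rm or}-\boldsymbol\Lambda\mathbf H_z^{-1}\mathbf f(s)\|_2\lesssim m^{-1/2}.$$

By Lemma 2 and (4),
$$\mathbb E[\mathbf h^z_{\rm I}\mid L,S=s]=\sum_l w^z_{l0}(1-\tau_l)\frac{m^l}{(k)_l}\mathbf p_l(\bar a)=\boldsymbol\Lambda\mathbf H_z^{-1}\mathbf f(s)+O(1/m).$$
It remains to bound the conditional variance of $\mathbf h^z_{\rm I}$. At $q=(1-u)s$ and $|v|=1$, each complier's factor is the constant $1-u$. For every other neighbor, $\mathbb E|\phi_j|^2/|\mathbb E\phi_j|^2\le1+(u+2/m)^2/\sigma^2$. With $x=(2mu^2+8/m)/\sigma^2$ and $u\le u_0$,
$$\|\Phi-\mathbb E\Phi\|_2^2\le|\mathbb E\Phi|^2(e^x-1)\lesssim e^{-2\underline c\,mu}\,xe^x\lesssim m^{-1}(1+mu)^2e^{-\underline c\,mu}.$$
The centered form of (5), together with (6) and (7), completes the argument.

*Part (iv).* Write $s=s^*$. At $q=s-\lambda u$ and $v=0$,
$$\Gamma_A=1+\frac{u^2\lambda^2}{s(1-s)},\quad\Gamma_C=(1-u)^2+\frac{u^2(\lambda-s)^2}{s(1-s)},\quad\Gamma_N=1+\frac{u^2(1-\lambda)^2}{s(1-s)}.$$
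We claim that $\Psi=\Gamma_A^{\bar a}\Gamma_C^{\bar c}\Gamma_N^{1-\bar a-\bar c}<1$ for all $u\in(0,1]$ and all real $\bar a\ge0$, $\bar c\ge\underline c$ with $\bar a+\bar c\le1$. Under F(a) we restrict to $\bar a=0$.

Under F(a), let $\varrho=(1-s)/s$. The condition says that $\varrho(1-\underline c)<1$. Using $u^2\le u$,
$$\Gamma_C\le\exp\{-u[1-\varrho(1-\underline c)^2]\},\qquad\Gamma_N\le\exp\{u\varrho\,\underline c^2\}.$$
The resulting bound on $\Psi$ is largest at $\bar c=\underline c$, where it equals $\exp\{-u\underline c\,[1-\varrho(1-\underline c)]\}<1$.

Under F(b), let $\varrho=\max\{s/(1-s),(1-s)/s\}$, so that $\Gamma_A,\Gamma_N\le e^{\varrho u^2}$. The function $-\log(1-u)-2u^2$ vanishes at zero and has derivative $(1-2u)^2/(1-u)$. Hence $\Gamma_C=(1-u)^2<e^{-4u^2}$, and
$$\Psi<\exp\{-u^2[4\bar c-\varrho(1-\bar c)]\}\le1 .$$
This proves the claim.

Moving to $q=q_\iota(u)$ and $|v|=1$ changes each $\Gamma$ by $O(1/m)$, uniformly in $u$. The product defining $\Psi$ is jointly continuous in its bases and exponents, because the only base that can vanish has exponent at least $\underline c$. By compactness there is an $\epsilon>0$ such that $\|\Phi\|_2^2\le(1-\epsilon)^m$ for all $u\in[u_0,1]$, all admissible $(a,k)$ and all large $m$. The weights $\omega_{l\iota}$ and the total masses of the $\mu_l$ are $O(m^{K-1})$, so (5) gives the result for large $m$, after reducing $\eta$ if necessary. For the finitely many remaining $m$, the instrument is bounded. ∎

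**Proof of Theorem 3.** In each of the four cases, uniformly over the admissible values of $L$,

(P1) $\|\mathbf M_z-\mathbf I\|=o(G^{-1/2})$;

(P2) $\mathbb E[\|\mathbf h^z\|^2\mathbf 1\{\|\mathbf h^z\|>t\}\mid L]\to0$ as $t\to\infty$.

Property (P1) follows from Theorem 1 in case (a), from Theorem 2(i) in cases (b) and (c), and from Lemma 3 in Appendix B in case (d).

Property (P2) is immediate in case (a), where the instrument is bounded. In the other cases Theorem 2 and Lemma 3 show that $\mathbf h_{\rm or}$ is bounded and that
$$\mathbb E[\|\mathbf h^z-\mathbf h^z_{\rm or}\|^2\mid L]\to0\quad\text{uniformly as }m\to\infty. \tag{8}$$
For large $t$ we have $\|\mathbf h^z\|\mathbf 1\{\|\mathbf h^z\|>t\}\le2\|\mathbf h^z-\mathbf h^z_{\rm or}\|$. Since $\mathbf h^z$ is bounded for each fixed $m$, (P2) follows.

Let $\boldsymbol\Xi_g=(\rho_g/N_g)\sum_i\boldsymbol{\mathcal Z}_{ig}\mathbf f(\bar D_{ig})'$, so that $\widehat{\boldsymbol\vartheta}-\boldsymbol\vartheta=(\sum_g\boldsymbol\Xi_g)^{-1}\sum_g\boldsymbol\xi_g$. The moment conditions keep $\boldsymbol\vartheta$ bounded. By (1) and (P1), $\mathbb E\boldsymbol\Xi_g=p\mathbf I+o(1)$ and $\mathbb E\boldsymbol\xi_g=o(G^{-1/2})$. By Jensen's inequality,
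$$\|\boldsymbol\xi_g\|^2+\|\boldsymbol\Xi_g\|^2\lesssim\frac1{N_g}\sum_{i,z}\rho_g^2(1+\|\mathbf B_{ig}\|)^2\,\|\mathbf h^z_{ig}\|^2 . \tag{9}$$
Split each term according to whether $\|\mathbf h^z_{ig}\|\le t$. For fixed $t$ the first part is bounded in $L^{1+\epsilon_0/2}$. By (P2), the mean of the second part tends to zero as $t\to\infty$, uniformly in $G$. The left side of (9) is therefore uniformly integrable.

It follows that $\boldsymbol\Sigma_G$ is bounded, that $G^{-1}\sum_g\boldsymbol\Xi_g-p\mathbf I\to_p\mathbf 0$, and that
$$\sqrt G(\widehat{\boldsymbol\vartheta}-\boldsymbol\vartheta)=\frac1{p\sqrt G}\sum_g(\boldsymbol\xi_g-\mathbb E\boldsymbol\xi_g)+o_p(1). \tag{10}$$
Uniform integrability implies the Lindeberg condition, which gives the normal limit. It also implies $G^{-1}\sum_g\boldsymbol\xi_g\boldsymbol\xi_g'-\text{Var}(\boldsymbol\xi_g)\to_p\mathbf 0$. The clustered variance estimator replaces $\boldsymbol\xi_g$ by $\boldsymbol\xi_g-\boldsymbol\Xi_g(\widehat{\boldsymbol\vartheta}-\boldsymbol\vartheta)$, which changes this average by $o_p(1)$.

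Finally, (10) also holds for the oracle estimator, with its own summand $\widetilde{\boldsymbol\xi}_g$. Applying the bound in (9) to $\mathbf h-\mathbf h_{\rm or}$ and using (8) gives $\mathbb E\|\boldsymbol\xi_g-\widetilde{\boldsymbol\xi}_g\|^2\to0$ when $\underline n\to\infty$. The two expansions thus differ by $o_p(1)$. ∎

**Proof of Theorem 4.** We use Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2). If two populations have targets a distance $\Delta$ apart, and the Kullback–Leibler divergence between their one-group data distributions is at most $2/G$, then $\mathcal R\ge e^{-2}\Delta^2/16$.

In the constructions below, $\zeta$ is a group-level standard normal variable independent of everything else. Roles within a group are assigned at random, and all unspecified coefficients are zero.

*Part (i).* It suffices to treat the one-sided model. First let everyone be a complier, with $Y(0,x)=(\zeta\pm G^{-1/2})/2$. The divergence is at most $2/G$, so $\mathcal R\gtrsim1/G$. This settles the case $r=0$ and the case of bounded $n$.

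Now let $r\ge1$ and let $n$ be large. Fix $\underline c<c_1<c_2<1$ and put $k_1=\lceil c_1n\rceil$, $k_2=\lceil c_2n\rceil$. Let the total number of compliers $k_g$ be $k_1$ or $k_2$ with equal probability, and set $\varsigma=1$ or $-1$ accordingly. The polynomial $P(y)=\prod_{s\in\mathcal S^\circ}(y-s)^r$ has degree $Jr\le K-1$, and $P'(0)=-rP(0)\sum_{s\in\mathcal S^\circ}1/s\ne0$. Give a block of exactly $k_1$ compliers the potential outcome
$$Y(0,x)=c_0\big[\zeta\pm\epsilon\,\varsigma\,P(mx/k_g)\big],\qquad 0<\epsilon\le1,$$
where the constant $c_0>0$ is small enough for the moment bound to hold. The coefficient of $x$ in the complier mean is
$$\pm c_0\,\epsilon P'(0)\,\frac{k_1}{k_1+k_2}\Big(\frac m{k_1}-\frac m{k_2}\Big),$$
so $\Delta\gtrsim\epsilon$.

If $S=1$, all outcomes are zero. If $S=0$, the data are a function of the block and of $\zeta\pm\epsilon\varsigma P(0)$. Their law does not depend on the sign, because $\varsigma$ is symmetric and independent of the block.

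If $S=s$ is interior, every untreated person has $m\bar D=T_g$, the total number treated, and $T_g\sim\text{Binomial}(k_g,s)$. Revealing the types and the block can only increase the divergence, which is therefore at most
$$2\epsilon^2\,\mathbb E[P(T_g/k_g)^2]\le2\epsilon^2\,\mathbb E|T_g/k_g-s|^{2r}\lesssim\epsilon^2n^{-r}.$$
Take $\epsilon^2$ to be a small multiple of $\min\{1,n^r/G\}$.

*Part (ii).* Consider either complier row of the table. We have $p\ge\underline c$ and $\|\boldsymbol\vartheta\|^2\le1/\underline c$, so the zero estimator has bounded risk.

Let $\widehat{\mathbf y}$ be the sample mean of $\boldsymbol{\mathcal Z}Y$, and let $\widehat p$ be the sample mean of the first entry of $\boldsymbol{\mathcal Z}$. Use $\mathbf h_{\rm I}+\mathbf h_{\rm II}$ under Condition F and $\mathbf h_{\rm I}$ otherwise. By (1) and Theorem 2, these estimate $p\boldsymbol\vartheta$ and $p$ with variance $\lesssim n^r/G$. The bias is zero in the first case and $\lesssim e^{-\eta m}\lesssim1/G$ in the second. The result follows from
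$$\Big\|\frac{\widehat{\mathbf y}}{\max\{\widehat p,\underline c\}}-\boldsymbol\vartheta\Big\|\le\frac{\|\widehat{\mathbf y}-p\boldsymbol\vartheta\|+\|\boldsymbol\vartheta\|\,|\widehat p-p|}{\underline c}.$$

*Part (iii).* We first choose a distribution of types for one person, with complier probability $\pi\le1/3$. Let $\varsigma=-1$ for a complier and $\varsigma=1$ otherwise, and let $\chi_s=\mathbb E[(\mathbb E[\varsigma\mid Z,D])^2]$ at saturation $s$.

In the two-sided model, make the three types equally likely. Then $\chi_s=1/3$ for all $s$, and we set $\chi=1/3$. In the one-sided model, let $\bar s<1/2$ be the largest interior saturation. For $s\le\bar s$,
$$\chi_s=s+(1-s)(1-2\pi)^2\le\chi:=1-4(1-\bar s)\pi(1-\pi).$$
In both models, taking $\pi$ small in the one-sided case, we obtain
$$1/3\le\chi<(1-\pi)^2,\qquad\chi_s\le\chi\ \text{ for all } s\in\mathcal S\setminus\{1\}.$$
Choose $y_0\in(0,1)$ and $\eta_1>0$ with $(1-\pi-\pi y_0)^2=\chi e^{\eta_1}$. Then choose $\underline c\in(0,1/3]$ so that $y_0^{2\underline c}\ge e^{-\eta_1/(6\nu)}$. Put $k_0=\lceil\underline c\,m\rceil$ and $m_1=\lfloor n/(3\nu)\rfloor$.

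Each group contains a focal complier, a set $\mathcal J$ of $k_0$ further compliers, and a set $\mathcal V$ of $m_1$ people whose types are drawn independently from the distribution above. The rest are never-takers. From here on, $a$, $k$ and $T$ refer to the focal person. Her untreated potential outcome is
$$Y(0,x)=\zeta+\epsilon(-1)^{k-k_0}(x-\bar a)/\bar c .$$
We compare $\epsilon=0$ with $\epsilon=(\chi^{-m_1}/G)^{1/2}$. Since $\chi^{-2m_1}\le9^{m_1}\le e^{n/\nu}\le G$, we have $\epsilon^4\le1/G$. Everyone has at least $k_0$ complier neighbors, and $\mathbb E\|\mathbf B_{ig}\|^2\le(1+2/\underline c^2)/n$. Both populations therefore lie in the model for large $n$.

To bound the divergence, let $X$ collect $S$, the focal label, and all offers and take-up decisions. When $S=1$ all outcomes are zero. Otherwise the data are a function of $X$ and $\zeta+\epsilon\Theta$, where $\Theta=(-1)^{k-k_0}T/k\in[-1,1]$. Let $\Theta'$ be an independent copy of $\Theta$ given $X$. The Kullback–Leibler divergence from $N(0,1)$, given $X$, is at most the chi-squared divergence
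$$\mathbb E[e^{\epsilon^2\Theta\Theta'}\mid X]-1\le\epsilon^2(\mathbb E[\Theta\mid X])^2+\epsilon^4 .$$

Given $X$, the types and the set $\mathcal J\cup\mathcal V$, the set $\mathcal J$ is uniform among the $k_0$-subsets of the focal person's $k$ complier neighbors. The offer rate $\bar Z_{\mathcal J}$ within $\mathcal J$ thus has conditional mean $T/k$, and
$$\mathbb E[\Theta\mid X]=\mathbb E[(-1)^{k-k_0}\bar Z_{\mathcal J}\mid X].$$
Now condition further on $(\mathcal J,\mathcal V)$. Then $\bar Z_{\mathcal J}\in[0,1]$ is known, and $(-1)^{k-k_0}=\prod_{j\in\mathcal V}\varsigma_j$ is a product of independent signs. By Jensen's inequality,
$$\mathbb E\big[(\mathbb E[\Theta\mid X])^2\mid S=s\big]\le\chi_s^{m_1}.$$
The one-group divergence is thus at most $\epsilon^2\chi^{m_1}+\epsilon^4\le2/G$.

The mean slope among compliers differs between the two populations by
$$\frac{\epsilon\,m}{\mathbb E[k+1]}\,\mathbb E\Big[\frac{(-1)^{k-k_0}}k\Big]\ge\frac\epsilon2\int_0^1y^{k_0-1}(1-\pi-\pi y)^{m_1}dy\ge\frac{\epsilon}{2k_0}\,y_0^{k_0}(1-\pi-\pi y_0)^{m_1}.$$
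Here we used $1/k=\int_0^1y^{k-1}dy$, the fact that $k-k_0\sim\text{Binomial}(m_1,\pi)$, and positivity of the integrand. Hence
$$\Delta^2\ge\frac{y_0^{2k_0}e^{\eta_1m_1}}{4k_0^2\,G}\gtrsim\frac{e^{\eta_1n/(6\nu)}}{n^2G}.$$
The result follows with $\eta'=\eta_1/(12\nu)$ and $n_0$ large. ∎

**Proof of Corollary 1.** Sufficiency follows from Theorem 4(ii), because $1/2>(1-\underline c)/(2-\underline c)$ for every $\underline c\in(0,1)$. If $J<K$, then $r\ge1$ and Theorem 4(i) gives $G\mathcal R\to\infty$. If both listed conditions fail, then $n_G\le\nu\log G$ along a subsequence for some $\nu\ge1$. Theorem 4(iii) then supplies a $\underline c$ for which $G\mathcal R\to\infty$ along that subsequence. ∎

## Appendix B: Smooth Basis Functions

**Lemma 3.** *Under the conditions on compliance, $\mathbf f$ and $\mathbf Q_z$ in Theorem 3(d), there is a feasible instrument such that, for all large $m$,*
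$$\|\mathbf M_z-\mathbf I\|\lesssim(m\log m)^{-\beta/2},\qquad\mathbb E[\|\mathbf h^z-\mathbf h^z_{\rm or}\|^2\mid L]\lesssim1/\log m,\qquad\|\mathbf h^z_{\rm or}\|\lesssim1 .$$

**Proof.** The last bound follows from the eigenvalue condition. Extend $\mathbf f$ to a compactly supported function on $\mathbb R$ with the same smoothness. This defines $\mathbf Q(k)=\mathbf Q_z(0,k,m)$ for all integers $k\ge0$.

Let $\Delta$ now denote the forward difference. If $T_k\sim\text{Binomial}(k,s)$, then $\Delta\,\mathbb E F(T_k)=s\,\mathbb E\,\Delta F(T_k)$ for any $F$. Hence $\|\Delta^l\mathbf Q\|\lesssim m^{-l}$ for $l\le\beta$. In particular, for large $m$, the matrix $\mathbf Q(k)$ is uniformly invertible while $k/m$ lies in a fixed open neighborhood of $[\underline c,1]$.

Let $\psi$ be a smooth function, compactly supported in that neighborhood and equal to one on $[\underline c,1]$. Set $\mathbf g(k)=\psi(k/m)\mathbf Q(k)^{-1}$, extended by zero to all integers. The product rule and the identity $\Delta(\mathbf Q^{-1})(k)=-\mathbf Q(k+1)^{-1}\{\Delta\mathbf Q(k)\}\mathbf Q(k)^{-1}$ give $\|\Delta^l\mathbf g\|\lesssim m^{-l}$ for $l\le\beta$.

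Let $\varphi$ be a real Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals one near zero. With $\Omega^2=\sigma^2(\log m)/m$, define
$$\widetilde{\mathbf g}(x)=\sum_{j\in\mathbb Z}\Omega\,\varphi(\Omega(x-j))\,\mathbf g(j),\qquad \mathbf h^z=\mathbf 1\{S\in\mathcal S^\circ\}\sum_{k'=0}^m W_{0k'}\,\widetilde{\mathbf g}(k')\,\mathbf f(\bar D).$$
Poisson summation gives $\sum_j\Omega\varphi(\Omega j)j^l=\mathbf 1\{l=0\}$. Newton's expansion of $\mathbf g(k+j)$ to order $\beta-1$ has remainder $\lesssim(1+|j|)^\beta m^{-\beta}$. Therefore
$$\|\widetilde{\mathbf g}(k)-\mathbf g(k)\|\lesssim(\Omega m)^{-\beta}\lesssim(m\log m)^{-\beta/2}. \tag{11}$$
By Lemma 1, $\mathbf M_z=\widetilde{\mathbf g}(k)\mathbf Q(k)$, which proves the first bound.

The function $\Delta\widetilde{\mathbf g}(x)=\sum_j\Omega\varphi(\Omega(x-j))\Delta\mathbf g(j)$ is $O(1/m)$ on $\mathbb R$, and its Fourier transform is supported in $[-\Omega,\Omega]$. Bernstein's inequality states that differentiation multiplies the supremum of such a function by at most $\Omega$. So $\|\Delta^l\widetilde{\mathbf g}\|\lesssim\Omega^{l-1}/m$ for all $l\ge1$, with a constant free of $l$.

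The polynomial that generates $W_{0k'}$ equals $y^k\prod_j\{1+\kappa^C_j(y-1)\}$, where the product runs over never-taker neighbors. Summing over subsets $\mathcal A$ of these neighbors,
$$\sum_{k'}W_{0k'}\widetilde{\mathbf g}(k')=\sum_{\mathcal A}\Delta^{|\mathcal A|}\widetilde{\mathbf g}(k)\prod_{j\in\mathcal A}\kappa^C_j .$$
Given $(L,S)$, these $\kappa^C_j$ are independent with mean zero and variance at most $\sigma^{-2}$. The terms are therefore orthogonal, and the mean squared distance of the sum from $\widetilde{\mathbf g}(k)$ is
$$\lesssim\sum_{l\ge1}\frac{m^l}{l!}\,\frac{\Omega^{2l-2}}{\sigma^{2l}m^2}\le\frac{e^{m\Omega^2/\sigma^2}}{m^2\Omega^2}=\frac1{\sigma^2\log m}.$$
Together with (11) and the boundedness of $\mathbf f$, this proves the second bound. ∎

## Appendix C: Completely Randomized Designs

DGOS show that their identification result, given the share of compliers, also holds when each group receives a fixed number of offers. Theorem 1 does not extend in this way.

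**Proposition 1.** *Consider the linear model with one-sided non-compliance and groups of size $n$. Suppose that exactly $\lfloor nS_g\rfloor$ members, chosen at random, receive offers. Let $M\ge1$ be the largest number of offers below $n$ that the design uses. If $k_0\ge1$ and $k_0+M\le n-1$, then the average spillover $\mathbb E[\gamma]$ is not identified, even if everyone is known to have at least $k_0$ complier neighbors.*

**Proof.** Choose a focal complier at random. Let her number of complier neighbors $k$ be uniform on $\{k_0,\dots,k_0+M\}$, with these neighbors chosen at random. Set all coefficients to zero except the slope $\gamma\in\{-1,1\}$ of her untreated potential outcome. For small $\epsilon>0$, let its mean given the types be
$$\pm\epsilon\,(-1)^{k-k_0}\binom M{k-k_0}\frac1k .$$
An outcome is nonzero only if she receives no offer and $t\ge1$ of her $M'\le M$ offered neighbors take up treatment. Given $k$ and the offers, any such take-up pattern has probability $(k)_t(m-k)_{M'-t}/(m)_{M'}$. This is $k$ times a polynomial in $k$ of degree below $M$, and the $M$th difference of such a polynomial vanishes. Hence $\gamma$ has mean zero given any such pattern, and the two signs produce the same distribution of data. The average spillovers differ, because
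$$\sum_{j=0}^M(-1)^j\binom Mj\frac1{k_0+j}=\int_0^1y^{k_0-1}(1-y)^M\,dy>0 . \qquad ∎$$
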